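# INTEGER PROGRAMMING, REDUCED COSTS, AND THE NUMBER OF GOMORY CUTS NEEDED FOR AN ALL-INTEGER TABLEAU

Claude

*Autonomous unpublished manuscript*

Consider the integer program

$$(1)\qquad \text{Max } (z=c_B\cdot t+c_N\cdot x)\quad\text{subject to}\quad Bt+Nx=b,\quad t,x\ge 0 \text{ and integer.}$$

The data are integer, $B$ is a non-singular $n\times n$ matrix, $N$ has $m$ columns, and every unit vector is a column of $B$ or of $N$. Suppose that $B$ is an optimal basis of the linear relaxation, and put $D=|\det B|$. The optimal tableau is

$$(2)\qquad t=B^{-1}b-B^{-1}Nx,\qquad z=\pi_0-\sum_{i=1}^m\pi_ix_i,$$

with reduced costs $\pi_i\ge0$.

Frank [4] converts (2) into a formula in $b$ by repeating the following *step*. One adjoins a Gomory fractional cut [5],

$$(3)\qquad s=-f_0+\sum_{i=1}^m f_ix_i\ge 0,\qquad 0\le f_i<1,$$

and performs exactly one dual simplex pivot on its row. Each step lowers the determinant, so after some number $K$ of steps the tableau is all-integer and still dual feasible. The same steps serve for every $b$. Only the constants $f_0$ change, and for a particular $b$ some of them may vanish. The final basic solution is therefore given by $K$ nested remainders, and it solves (1) whenever it is non-negative. Frank derives his expressions for marginal revenue productivity from this formula.

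How small can $K$ be made? Frank records the bound $K<D$, which can be exponential in the length of the data. In a footnote he also asserts, without proof, that the cuts can be chosen so that no cut slack is ever pivoted back into the basis. That would give $K\le m$. The criterion he offers for the purpose does not achieve it (Section VII), and we know of no proof in the literature that $K$ can be bounded in terms of $m$ at all.

Several neighboring results allow other operations. Martin [7] reaches an all-integer tableau by pivoting repeatedly in one column, but gives up dual feasibility. Geometrically, Frank's step subdivides a simplicial cone at a lattice point of its fundamental parallelepiped and keeps the piece containing $\pi$. Bruns and Gubeladze [2, Theorem 4.1] use the fact that $D$ generations of such subdivisions suffice. Bruns and von Thaden [3], followed by von Thaden [10], obtain much shorter subdividing vectors by first making the determinant a power of two, using points that may lie outside the parallelepiped. Their bounds depend on $D$. Barvinok's decomposition [1] has depth $O(m\log\log D)$, but it leaves the cone and uses signs. Oertel and Wengiel [8] place every point in a unimodular cone with generators of height $O(m)$. They build that cone by projection and lifting, and do not reach it by Frank's steps.

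This paper determines the order of the least possible $K$. Our main result is that the cuts, and the pivots in case of ties, can always be chosen so that

$$(4)\qquad K\le \min\,(800\,m,\ 2\log_2D).$$

Among tableaux with $m$ non-basic columns and determinant at most $D$, some require $\min(m,\lfloor\log_2D\rfloor)$ steps. Thus (4) is best possible up to a constant factor, and Frank's bound $m$ is correct up to such a factor. We do not decide whether $m$ steps always suffice.

We also show that a deterministic choice of cuts has to use the reduced costs. For deterministic rules that ignore them, with $m$ unrestricted, we find the best worst case exactly. When $D$ is prime, it equals the number of primes not exceeding $D$.

All these results concern the number of steps to an all-integer, dual feasible tableau. As in [4], that tableau need not be primal feasible for a given $b$.

## I.

Let $\Lambda$ be the lattice generated by $\mathbb Z^m$ and the rows of $B^{-1}N$. Its dual lattice is $\{x\in\mathbb Z^m: Nx\in B\mathbb Z^n\}$. This has index $D$ in $\mathbb Z^m$, because the columns of $B$ and $N$ generate $\mathbb Z^n$. Hence $[\Lambda:\mathbb Z^m]=D$. The coefficient vectors of the cuts (3) are the non-zero points of $\Lambda$ in $[0,1)^m$. We may therefore drop the constant column.

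DEFINITION: A *tableau* is a lattice $\Lambda\supseteq\mathbb Z^m$ in $\mathbb R^m$ together with a vector of *costs* $\pi\ge0$. Its *determinant* is $D=[\Lambda:\mathbb Z^m]$. A *cut* is a non-zero $f\in\Lambda\cap[0,1)^m$. The indices $1,\dots,m$ are called *positions*.

Every tableau with rational costs arises from a program (1), after the costs are scaled. Take $N=I$, let the columns of $B$ be a basis of the dual lattice, and put $c_B=\pi B$ and $c_N=0$.

Call the unit vectors $e_1,\dots,e_m$ the *generators*. To pivot on a cut $f$ at a position $j$ with $f_j>0$ is to replace the generator $e_j$ by $f$. A vector $y$ then has the new coordinates

$$(5)\qquad y_j'=\frac{y_j}{f_j},\qquad y_i'=y_i-\frac{f_i}{f_j}\,y_j\quad(i\ne j).$$

The new tableau consists of $\Lambda$ and $\pi$ written in these coordinates. In terms of the *ratio* $\theta=\pi_j/f_j$,

$$(6)\qquad D'=f_jD,\qquad \pi_j'=\theta,\qquad \pi_i'=\pi_i-\theta f_i\quad(i\neq j).$$

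The pivot is a *step* if $\pi'\ge0$, that is, if $j$ minimizes $\pi_i/f_i$ over the positions with $f_i>0$. From now on, $K(\Lambda,\pi)$ denotes the least number of steps leading to determinant one.

The $i$-th coordinates of the points of $\Lambda$ form a group $\frac1{d_i}\mathbb Z$. We call $d_i$ the *order* of position $i$. The position is *idle* if $d_i=1$ and *active* otherwise. Thus $D=1$ exactly when all positions are idle. We shall use four elementary properties.

Property 1. A sequence of pivots is a sequence of steps for $\pi$ if and only if $\pi$ lies in the cone spanned by the last set of generators. If $\pi$ is interior to that cone, no ratio test has a tie.

Property 2. An idle position is never a pivot and remains idle.

Property 3. If $\mathbb Z^m\subseteq\Lambda_1\subseteq\Lambda$, every step for $(\Lambda_1,\pi)$ is a step for $(\Lambda,\pi)$, and it leaves $[\Lambda:\Lambda_1]$ unchanged.

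Property 4. Suppose the ratios in a sequence of steps sum to $E$. A position whose initial cost exceeds $E$ is never a pivot in that sequence, and its cost falls by an amount between $0$ and $E$.

Property 1 holds because the successive cones are nested. The others follow directly from (5) and (6).

For a given $\Lambda$ there are only finitely many sequences of pivots. By Property 1, the set $\{\pi:K(\Lambda,\pi)\le L\}$ is then a finite union of closed cones. In proving upper bounds we may therefore assume that the costs are positive and linearly independent over the rationals. Steps preserve this condition, and we assume it in Sections II–IV.

Property 3 lets us set part of the determinant aside. To *defer* position $i$ is to replace $\Lambda$ by $\{y\in\Lambda:y_i\in\mathbb Z\}$, a sublattice of index $d_i$ in which $i$ is idle. Deferral takes no step and changes no cost.

## II.

We begin with the easier half of (4). Halving by points of order two appears in [3], and the passage from $d$ to $d-1$ resembles Pratt's recursion for primes [9].

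THEOREM 1: Every tableau satisfies $K(\Lambda,\pi)\le2\log_2D$.

PROOF: Put $G=\Lambda/\mathbb Z^m$. If $D$ is even, $G$ has an element of order two. The corresponding cut has all entries $0$ or $1/2$, so a step on it halves $D$.

Let $D>1$ be odd, and number the positions by increasing cost. Let $G_k$ be the subgroup of elements whose first $k$ coordinates are integers. Since $G_0=G$ and $G_m=0$, there is a $j$ with $G_{j-1}\ne0=G_j$. The $j$-th coordinate embeds $G_{j-1}$ in $\mathbb Q/\mathbb Z$. Hence $G_{j-1}$ is cyclic of odd order $d\ge3$ and contains a cut $f$ with $f_j=(d-1)/d$.

The entries of $f$ before position $j$ vanish, and all entries are multiples of $1/d$. Among the positions with $f_i>0$, position $j$ therefore has both the least cost and a largest entry, so it is the pivot. The new determinant $(D/d)(d-1)$ is even and smaller than $D$.

In either case, at most two steps divide the determinant by at least two. q.e.d.

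## III.

The bound in terms of $m$ comes from making the positions idle one after another. We try to produce a very close contest between the cheapest position and one other in the ratio test. Either this allows a position to be deferred at a bounded price, or it makes the smallest costs fall by a definite factor.

In this section at least two positions are active. Let $\alpha\le\beta$ be the two smallest costs of active positions, and put

$$(7)\qquad \mu=2\alpha+\beta,\qquad A=2^{16},\qquad \delta=1/200.$$

Note that $\mu\le2\pi_k+\pi_l$ for any two distinct active positions $k,l$, and that $A>\frac{10}{9}\delta^{-2}$. Quantities marked $'$ refer to the tableau after a step.

DEFINITION: An active position $i$ is *ripe* if $d_i\pi_i\le A\beta$.

LEMMA 1: A ripe position can be brought to order at most $A$ by at most one step, and that step has ratio at most $\beta$.

PROOF: If $\pi_i\ge\beta$, then $d_i\le A$ already. Otherwise $\pi_i=\alpha<\beta$. Put $k=\lceil d_i\alpha/\beta\rceil$, so that $1\le k\le\min(A,d_i)$. If $k=d_i$, no step is needed. If $k<d_i$, take a cut with $f_i=k/d_i$. Its ratio at $i$ is at most $\beta$, and its other ratios exceed $\beta$. So the pivot is at $i$, and (5) gives $d_i'=k$. q.e.d.

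For the rest of the section suppose that no position is ripe. Scale the costs so that $\beta=1$, and number the positions so that the two cheapest active ones have $\pi_1=\alpha$ and $\pi_2=1$. A *partner* is an active position $j\ne1$ with $\pi_j\le10/9$. In particular, position 2 is a partner.

LEMMA 2: Let $j$ be a partner and $\gamma=\pi_j$. There is a cut $f$ with the following property:

$(*)$ if the pivot is at one of the positions $1,j$, then the other one, $i$, satisfies $d_i'\pi_i'\le223$.

Moreover, $f$ can be chosen to be of one of these kinds:

(a) $\max(f_1,f_j)\ge0.99$;

(b) $f_1\ge0.6\,\alpha$ and $f_j\ge\frac23-\delta$;

(c) $\frac{\alpha}{2\gamma}\le f_1<0.7\,\alpha$ and $f_j\ge\frac12-\delta$, and there is an integer $v$ with $\gamma/2<v\alpha\le\gamma$ such that $vy_1+y_j\in\mathbb Z$ for all $y\in\Lambda$.

PROOF: Let $\Gamma$ be the projection of $\Lambda$ on the coordinates $1,j$, and let $\Delta=[\Gamma:\mathbb Z^2]$. Every non-zero point of $\Gamma\cap[0,1)^2$ is the projection of a cut, so we need only choose $(f_1,f_j)$. Since $\Delta\ge d_1$ and position 1 is not ripe,

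$$(8)\qquad \Delta\ge\alpha\Delta>A>\gamma/\delta^2.$$

Write $[w,y]=\Delta(w_1y_j-w_jy_1)$. This is an integer for $w,y\in\Gamma$.

We first show that $(*)$ holds if $(f_1,f_j)$ is a positive multiple of a non-zero $w\in\Gamma$ with

$$(9)\qquad |[w,\pi]|\le\gamma/\delta .$$

Suppose the pivot is at $1$ or $j$. Both $[w,y]$ and the new coordinate $y_i'$ in (5) are non-zero linear forms in $y_1,y_j$ that vanish at $f$. Hence $[w,y]=\kappa y_i'$ with $\kappa\ne0$. The left side is an integer on $\Lambda$, so $\kappa$ is a multiple of $d_i'$. Thus $d_i'\pi_i'\le|[w,\pi]|\le\gamma/\delta<223$.

The parallelogram $|y_j|\le\delta$, $|[y,\pi]|\le\gamma/\delta$ has area $4/\Delta$. By Minkowski's convex body theorem it contains a primitive vector $u$ of $\Gamma$. After a change of sign, either $u\ge0$ or $u_1>0>u_j$.

*Suppose $u\ge0$.* By (8), $u_1\le\alpha u_j/\gamma+1/(\delta\Delta)\le2\delta$. Let $(f_1,f_j)$ be the largest integer multiple of $u$ in $[0,1)^2$. One of its entries is at least $1-2\delta$, which gives (a). Condition (9) holds with $w=u$.

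*Suppose $u_1>0>u_j$.* Then $[u,y]=v_1y_1+v_jy_j$, where $v_1=-\Delta u_j$ and $v_j=\Delta u_1$ are positive integers. Put

$$h=\frac{[u,\pi]}{\gamma}=v_j+\frac{v_1\alpha}{\gamma},\qquad k=\lceil h\rceil-1,\qquad \tau=\frac kh,\qquad p=\tau\Big(\frac\alpha\gamma,\,1\Big).$$

We have $1<h\le1/\delta$ and $\frac12\le\tau<1$, and $p$ lies on the line $[u,y]=k$. Since $u$ is primitive, this line contains points of $\Gamma$, spaced by $u$. Choose

$$(f_1,f_j)=p+\lambda u\in\Gamma,\qquad 0\le\lambda<1.$$

Then

$$(10)\qquad \frac{\tau\alpha}{\gamma}\le f_1<\frac{\tau\alpha}\gamma+\frac{v_j}{\Delta},\qquad \tau-\delta\le f_j\le\tau .$$

We must check that $f_1<1$. The number $v_1(1-p_1)+v_j(1-p_j)=v_1+v_j-k$ is a positive integer, and $p_1\le p_j$. Hence $1-p_1\ge1/(v_1+v_j)$. From $h\le1/\delta$ we get $v_j\le1/\delta$ and $\alpha(v_1+v_j)\le\gamma/\delta$, so (8) gives $v_j(v_1+v_j)<\Delta$. Therefore $v_j/\Delta<1-p_1$, as required.

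Since $p$ is proportional to $(\alpha,\gamma)$, we have $[f,\pi]=\lambda[u,\pi]$. So (9) holds with $w=(f_1,f_j)$.

If $h\le3/2$ or $h>2$, then $\tau\ge2/3$ and (10) gives (b). Otherwise $v_j=1$, $\frac12\le\tau<\frac23$, and $v_1\alpha=(h-1)\gamma$ lies in $(\gamma/2,\gamma]$. As $1/\Delta<\alpha/A$, (10) then gives (c) with $v=v_1$. q.e.d.

LEMMA 3: If no position is ripe, there is a step of ratio $\theta\le2\beta$ with the following property. If afterwards the same positions are active and none is ripe, then

$$(11)\qquad \theta\ge0.9\,\beta\qquad\text{and}\qquad\mu'\le0.45\,\mu .$$

PROOF: Keep the scaling $\beta=1$, and apply Lemma 2 to every partner. If some partner $j$ receives a cut of kind (a) or (b), use that cut. Otherwise all partners receive cuts of kind (c), and we use the cut of $j=2$. In each case one of $\pi_1/f_1$ and $\pi_j/f_j$ is at most 2, so $\theta\le2$. Assume that afterwards the same positions are active and none is ripe.

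If the pivot is at $1$ or $j$, then $(*)$ gives $A\beta'<223$, so $\beta'<0.01$. Thus $\mu'\le3\beta'<0.45\mu$. No cost falls by more than $\theta$, so $\beta'\ge1-\theta$, and $\theta>0.9$.

Now let the pivot be at some other position $k$. Then $\theta>\pi_k\ge1$, and it remains to bound $\mu'$.

*Kind (a), with $f_j\ge0.99$.* Here $\pi_j'\le\frac{10}9-0.99<\frac18$. Since $\alpha\le1$,

$$\mu'\le2\pi_j'+\pi_1'\le\tfrac14+\alpha\le0.45(2\alpha+1).$$

*Kind (a), with $f_1\ge0.99$.* Here $0\le\pi_1'\le\alpha-0.99$. So $\mu\ge2.98$, and $\mu'\le0.02+\frac{10}9<0.45\mu$.

*Kind (b).* Here $\pi_1'\le0.4\alpha$ and $\pi_j'\le\frac{10}9-\frac23+\delta<0.45$. So $\mu'\le2\pi_1'+\pi_j'\le0.45\mu$.

*Kind (c), with $j=2$.* We claim that $\theta>10/9$. This is clear unless $k$ is a partner. If it is, then $k$ also received a cut of kind (c). Hence $vf_1+f_k$ is an integer for some $v$ with $\pi_k/2<v\alpha\le\pi_k$. From $\alpha/2\le f_1<0.7\alpha$ we obtain $\frac14<vf_1<\frac79$. It follows that $f_k=1-vf_1<\frac34$, so $\theta>\frac43$. This proves the claim. Consequently

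$$\pi_1'\le\tfrac49\alpha,\qquad \pi_2'\le1-\tfrac{10}9\big(\tfrac12-\delta\big)=0.45,$$

and again $\mu'\le0.45\mu$. q.e.d.

## IV.

Lemma 3 may have to be applied many times before a position becomes ripe. The factor in (11), however, is less than one half. We shall see that a long run of such steps must therefore leave behind many active positions with widely separated costs. This limits the total length of all the runs.

THEOREM 2: Every tableau with $m$ positions satisfies $K(\Lambda,\pi)\le800\,m$.

PROOF: We proceed in *phases*, always working with the current sublattice. A phase that starts with at least two active positions runs as follows.

(a) Apply Lemma 3 repeatedly, as long as no position is ripe and none has become idle. This must stop, because the determinant decreases.

(b) If no position has become idle, apply Lemma 1 to a ripe position and then defer that position.

A phase that starts with only one active position $i$ consists of the single step with $f_i=1/d_i$.

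Each phase lowers the number of active positions, so there are at most $m$ phases. At their end the working lattice is $\mathbb Z^m$. By Property 3, the determinant of the true tableau is then the product of the deferred orders, which is at most $A^m$. Theorem 1 finishes in at most $32m$ further steps.

Each phase consists of a *run* of $k\ge0$ steps that satisfy (11) and keep the same positions active, followed by at most two other steps. We have to bound the sum of the numbers $k$.

Let $s_1\le\dots\le s_r$ be the active costs, and put $s_0=0$. For $\xi>0$ let $\nu(\xi)$ be the least active cost that is at least $\xi$, or $\infty$ if there is none. Define

$$(12)\qquad \Psi=\sum_{l=1}^r\Big(1-\frac{s_{l-1}}{s_l}\Big)=\int_0^\infty\frac{d\xi}{\nu(\xi)}.$$

Initially $\Psi\ge0$, and after the last phase $\Psi=0$. Removing $s_l$ from the list changes $\nu$ only on $(s_{l-1},s_l]$, so it lowers $\Psi$ by at most 1. Since $\nu(\xi)\ge\xi$, we also have

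$$(13)\qquad \int_0^{R\beta}\frac{d\xi}{\nu(\xi)}\le2+\ln R\qquad(R\ge1).$$

Consider a sequence of steps whose ratios sum to $E$. Form $\nu'$ from the final costs of the positions that were active at its start. Property 4 gives

$$(14)\qquad \nu'(\xi)\le\nu(\xi+E)\qquad(\xi>0).$$

By (13) and (14), a single step of ratio at most $2\beta$ lowers $\Psi$ by at most $2+\ln2<2.7$, before newly idle positions are removed.

Now take a run with ratios $\theta_1,\dots,\theta_k$, and put $T_l=\theta_l+\dots+\theta_k$ and $E=T_1$. Since $\beta\le\mu\le3\beta$, each step of the run has $0.3\mu\le\theta\le2\mu$. Hence (11) gives

$$(15)\qquad \theta_{l+s}\le7\,(0.45)^s\,\theta_l,\qquad E\le11\beta,$$

where $\beta$ is taken at the start of the run.

Call step $i$ *lasting* if $T_i>2.1\,T_{i+1}$, or equivalently $\theta_i>1.1\,T_{i+1}$. The pivot position of step $i$ receives the cost $\theta_i$. If the step is lasting, Property 4 shows that this position ends the run with a cost in $[\theta_i/11,\theta_i]$.

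Divide the run into $q=\lfloor k/54\rfloor$ blocks of 54 steps and a remainder. Among the first 46 steps of each block there is a lasting one. Otherwise, for the block starting at $l$, (15) would give

$$\theta_l\le T_l\le(2.1)^{46}\,T_{l+46}\le\frac{7}{0.55}\,(0.945)^{46}\,\theta_l<0.95\,\theta_l .$$

Select one such step from each block. Selected steps are at least 9 apart, and $11\cdot7\cdot(0.45)^9<\frac1{10}$. So the run ends with $q$ active costs $\sigma_1,\dots,\sigma_q\le E$ satisfying $\sigma_{i+1}<\sigma_i/10$. The intervals $(\sigma_i/10,\sigma_i]$ are disjoint, and $\nu'\le\sigma_i$ on the $i$-th of them. Hence

$$\int_0^E\frac{d\xi}{\nu'(\xi)}\ge0.9\,q\ge\frac k{60}-0.9 .$$

By (13), (14) and (15),

$$\int_E^\infty\frac{d\xi}{\nu'(\xi)}\ge\int_{2E}^\infty\frac{d\xi}{\nu(\xi)}\ge\Psi-2-\ln22\ge\Psi-5.1 .$$

Thus the change in $\Psi$ over the run is at least $k/60-6$. If $a$ positions become idle in the phase, the change over the whole phase is at least

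$$k/60-6-2(2.7)-a.$$

This also holds for a phase with one active position, where $k=0$ and $a=1$.

There are at most $m$ phases, and the numbers $a$ sum to at most $m$. Adding over the phases gives $0\ge\frac1{60}\sum k-12.4\,m$, so $\sum k\le744\,m$. The total number of steps is at most $744m+2m+32m<800\,m$. q.e.d.

In geometric language, every point of a rational simplicial cone of dimension $m$ lies in a unimodular cone reached by at most $800m$ successive stellar subdivisions, each at a lattice point of the current fundamental parallelepiped. The multiplicity of the cone does not enter the bound.

## V.

We turn to lower bounds. At determinant one the generators form a basis of $\Lambda$. They are non-negative in the original coordinates, and they include $e_i$ for every position $i$ that has never been a pivot.

THEOREM 3: (a) For $0\le r\le m$ there is a tableau with $m$ positions and determinant $2^r$ for which $K\ge r$.

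(b) Let $m\ge2$, let $Q$ be the product of the first $m$ primes, and let $D>Q$ be prime. There is a tableau with $m$ positions and determinant $D$ for which $K\ge m$.

PROOF: (a) Take $\Lambda=(\frac12\mathbb Z)^r\times\mathbb Z^{m-r}$, with any costs. None of $e_1,\dots,e_r$ is primitive in $\Lambda$, so each must be replaced.

(b) Let the primes be $p_1,\dots,p_m$, and put $a_i=Q/p_i$. Take $\pi=a/D$ and $\Lambda=\mathbb Z^m+\mathbb Z\pi$.

Suppose that $y\in\Lambda$ and $0\le y\le\pi$. Then $Dy\equiv ka\pmod D$ for some integer $k$. The integers $p_iDy_i$ all lie in $[0,Q]$ and are congruent to $kQ$ modulo $D$, so they are equal. Their common value is divisible by every $p_i$, and is therefore $0$ or $Q$. Hence $y=0$ or $y=\pi$.

By Property 1, $\pi$ is a non-negative combination of the final generators, and the coefficients are integers because $\pi\in\Lambda$. It follows that $\pi$ is itself a final generator. This inference is standard; see [8, Lemma 2.1].

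Suppose that some $e_i$ is also a final generator. Choose $k$ with $kp_i\equiv1\pmod D$. For $l\ne i$ the number $a_l/p_i$ is an integer congruent to $ka_l$ modulo $D$. So $\Lambda$ contains $\pi/p_i+\rho e_i$ for some real $\rho$. This is impossible if $\pi$ and $e_i$ belong to one basis of $\Lambda$. Every position must therefore be a pivot at some time. q.e.d.

Theorems 1, 2 and 3(a) show that the worst case over tableaux with $m$ positions and determinant at most $D$ satisfies

$$(16)\qquad \min\,(m,\lfloor\log_2D\rfloor)\ \le\ \max K(\Lambda,\pi)\ \le\ \min\,(800\,m,\ 2\log_2D).$$

By Theorem 3(b) and the prime number theorem, even a prime determinant $D$ can require $(1-o(1))\ln D/\ln\ln D$ steps.

## VI.

The cuts in Sections II–IV were chosen by inspecting the costs. We now determine what can be done without them.

DEFINITION: A *blind rule* is a deterministic rule that chooses each cut using only $\Lambda$, the earlier cuts, and the earlier pivot positions. The pivots are still found by the ratio test.

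Let $P(k)$ be the number of primes not exceeding $k$. For $k=p_1\cdots p_r$, a product of primes that need not be distinct, put

$$(17)\qquad g(k)=P(p_1)+\dots+P(p_r),\qquad g(1)=0.$$

Ishikawa [6] proved that $P(kl)>P(k)+P(l)$ when $k\ge l\ge2$ and $k\ge6$. The weak inequality holds by inspection in the ten cases $2\le l\le k\le5$. By induction, $g(k)\le P(k)$ for all $k$.

THEOREM 4: Let $D\ge2$.

(a) The blind rule that always takes a cut of prime order in $\Lambda/\mathbb Z^m$ finishes in at most $g(D)$ steps on every tableau of determinant $D$.

(b) There is a lattice with determinant $D$ and $D-1$ positions on which every blind rule takes at least $g(D)$ steps, for suitable rational costs that produce no ties.

PROOF: (a) A cut of prime order $p$ has pivot element $q/p$ with $1\le q<p$. Hence

$$g(D')=g(D)-P(p)+g(q)\le g(D)-P(p)+P(q)\le g(D)-1.$$

(b) Call $\Lambda$ *full* if every linear form with integer coefficients agrees on $\Lambda$, modulo 1, with zero or with a single coordinate $y_i$. The lattice $\mathbb Z^{D-1}+\mathbb Z\,(1,2,\dots,D-1)/D$ is full.

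We first show that every pivot preserves fullness. Pivot on $f$ at $j$, and let $\ell$ be a linear form that is integer on $f$ and on the $e_i$ with $i\ne j$. Choose $\rho\in[0,1)$ so that $\ell(e_j)+\rho$ is an integer. The form $\ell(y)+\rho y_j$ has integer coefficients in the old coordinates. On $\Lambda$ it therefore agrees modulo 1 with zero or with some $y_i$. Evaluate this congruence at $f$. In the first case it gives $\rho=0$, so $\ell\equiv0$. In the second it gives $\rho f_j=f_i$, so that $i\ne j$ and $\ell(y)\equiv y_i-(f_i/f_j)y_j=y_i'$. Thus the new lattice is full.

Now let the rule propose a cut $f$ of order $d$ in a full lattice. The entries of $f$ generate $\frac1d\mathbb Z/\mathbb Z$, so by fullness each of $1/d,\dots,(d-1)/d$ is an entry of $f$. Let $p$ be a prime factor of $d$, and let $p^-$ be the preceding prime, or 1 if $p=2$. Pivot at a position with $f_j=p^-/p$. This lowers $g$ of the determinant by exactly one.

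Answering the rule in this way each time produces $g(D)$ pivots. Choose a rational $\pi$ in the interior of the last cone. By Property 1, the ratio tests for $\pi$ force exactly these pivots. Since the rule is blind, it proposes the same cuts. q.e.d.

The best guarantee of a blind rule at determinant $D$ is thus exactly $g(D)$. Over all determinants up to $D$ it is exactly $P(D)\sim D/\ln D$, compared with $2\log_2D$ in Theorem 1.

Blind rules also have no bound in terms of $m$. Let

$$(18)\qquad \Lambda_D=\{y\in\mathbb R^2:\ y_1+y_2\in\mathbb Z,\ Dy_1\in\mathbb Z\}.$$

Its cuts are $(k,D-k)/D$ for $0<k<D$. A pivot preserves the form $y_1+y_2$, so it turns $\Lambda_D$ into $\Lambda_{D'}$. Pivoting at the larger entry gives $D'\ge D/2$. Choosing $\pi$ as in the last proof, we find that every blind rule needs at least $\log_2D$ steps for some costs, although $m=2$.

## VII.

The following program shows how much the choice of cuts can matter:

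$$(19)\qquad \text{Max } 2t_1+99t_2\quad\text{subject to}\quad t_1+100t_2+x_1=b_1,\quad t_1+x_2=b_2 .$$

With $t_1,t_2$ basic, the lattice is $\Lambda_{100}$ and $\pi=(99,101)/100$. Two steps suffice.

TABLE 1

| Determinant | Costs | Cut | Ratios | Pivot |
|---|---|---|---|---|
| 100 | (99, 101)/100 | (49, 51)/100 | 99/49, 101/51 | $x_2$ |
| 51 | (1, 101)/51 | (1, 50)/51 | 1, 101/50 | $x_1$ |
| 1 | (1, 1) | | | |

Frank's criterion [4, Section VI] takes the cut with the least coefficient on the cheapest $x$ variable. By induction, after $k\le49$ of its steps the determinant is $100-k$ and the costs are $(99-2k,\,101)/(100-k)$. The next cut is $(1,\,99-k)/(100-k)$, with ratios $99-2k$ and $101/(99-k)$. The second ratio is the smaller for $k\le48$, and the first is the smaller for $k=49$. The criterion therefore takes 50 steps, and 48 of them return a cut slack to the basis.

The example also shows the limit of what has been proved. If $b_1-b_2\equiv1\pmod{100}$, the two steps of Table 1 give $x=(1,0)$, which is optimal whenever the corresponding $t$ is non-negative. If $b_1-b_2\equiv3\pmod{100}$, they give $x=(2,-1)$, and further work is needed to solve (19).

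## VIII.

With well-chosen cuts, the worst-case number of steps to an all-integer, dual feasible tableau has order $\min(m,\log D)$. In particular, Frank's construction can always be completed with a number of nested remainders that is linear in the number of non-basic variables, however large the coefficients are. A deterministic rule that ignores the costs can be forced to use about $D/\ln D$ steps when $D$ is prime and $m=D-1$.

The constant 800 has not been optimized. We know of no tableau that needs more than $m$ steps, and Frank's stronger assertion, that no cut slack need ever return to the basis, remains open. For prime determinants a factor of order $\log\log D$ separates Theorems 1 and 3. Finally, Theorem 4 concerns deterministic rules only. It would be interesting to know whether cuts drawn uniformly at random finish in $O(\log D)$ steps on average.
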